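\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{ass}[thm]{Assumption}
\newtheorem{Rest}[thm]{Restriction}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exm}[thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\Leb}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title[Laguerre cells and their kernels]{Laguerre Cells in Semi-Discrete Optimal Transport:\\ star-shapedness with respect to a ball}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Dieci and Omarov proved that, when the cost is a norm, each Laguerre cell of a semi-discrete optimal transport (OT) problem is star-shaped with respect to its target point. In this work we determine when the point can be replaced by a ball, and how large the ball can be. On bounded sets, and for feasible weights, this is always possible if and only if the norm is strictly convex, and we give an exact formula for the best radius. For positive combinations of $p$-norms we find the sharp order of the radius, simultaneously in the weights, the distance between targets, and the size of the domain. In the whole of $\R^n$ there is a threshold: the ball persists if $n=2$ or if the smallest exponent is at most $3$, and otherwise the target may be the only point from which its cell is visible. We also obtain Lipschitz polar representations of the cells, and a sharp bound on the condition number proposed by Dieci and Omarov.
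\end{abstract}

\maketitle

\section{Introduction}\label{Intro}

This work is about the shape of the Laguerre cells that solve a semi-discrete optimal transport problem whose cost is a norm. We have three aims: (i) to decide for which norms the cells are star-shaped with respect to a ball around the target, (ii) to find the radius of that ball, and (iii) to bound this radius, and the conditioning of the problem, in terms of the data.

In a semi-discrete problem one moves an absolutely continuous probability measure $\mu$ on a compact convex set $\Omega\subset\R^n$ onto masses $\nu_i>0$ located at points $y_1,\dots,y_N$, at least total cost. For suitable costs $c$ (see \cite{GKPR,KMT}), the solution sends to $y_i$ the cell
\[
A_i=\{x\in\Omega:\ c(x,y_i)-w_i\le c(x,y_j)-w_j\ \text{ for all } j\},
\]
where the weights $w\in\R^N$ are adjusted so that $\mu(A_i)=\nu_i$. What can be computed depends on the shape of these sets. For the squared Euclidean cost they are cut out by hyperplanes. For costs $c(x,y)=\|x-y\|$, treated numerically in \cite{DW,HS,DO}, they are curved and usually not convex.

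The main theorem of Dieci and Omarov \cite[Theorem 2.12]{DO} states that, for every norm, a nonempty cell in $\R^n$ is star-shaped with respect to its target. On it they base an implementation of Newton's method for positive combinations of $p$-norms, in which each cell is described in polar coordinates. The Euclidean case is classical \cite{Sharir}. Eppstein \cite[Lemmas 2 and 6]{Eppstein} treats strictly convex norms in the plane, and shows also that a ray from a nondegenerate target meets the boundary of its cell at most once. Recent variants concern weighted cells in Funk geometry \cite[Lemma 11]{AGMS} and strict star-shapedness of unweighted cells for strictly convex gauges \cite[Lemma 2.3]{ST}.

All these statements are about visibility from one point, which gives no control on the slope of the boundary in polar coordinates. Indeed, by an example of Gao \cite{Gao}, for $n\ge3$ the boundary of an unweighted cell can have positive volume. The closest quantitative result that we know is due to Reem \cite[Lemma 5.5]{Reem}. For $w=0$ and a uniformly convex norm, he estimates how far inside the cell a segment issuing from the target stays. This amounts to an interior cone condition, so the mere existence of a ball, for unweighted cells in a bounded set, should be regarded as implicit in his work. For a $p$-norm and targets at distance $d$, his estimate gives cones of aperture of order $(d/R)^{\max(p,2)}$ at distance $R$ from the target. We will see that the true exponent is smaller, for every $p$ and $n$.

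To describe our contributions, put
\begin{equation}\label{params}
d_{ij}=\|y_i-y_j\|,\qquad \kappa_{ij}=1-\frac{|w_i-w_j|}{d_{ij}},\qquad r_{ij}=\frac{d_{ij}+w_i-w_j}{2}.
\end{equation}
As in \cite{DO}, the weights are \emph{feasible} if $\kappa(w):=\min_{i\ne j}\kappa_{ij}>0$. Let $\varrho_i(R)$ be the radius of the largest ball about $y_i$ with respect to which the $i$-th cell in $\R^n$, truncated at distance $R$ from $y_i$, is star-shaped. For feasible weights we prove the following.
\begin{itemize}
\item[(i)] The radii $\varrho_i(R)$, $R<\infty$, are always positive if and only if the norm is strictly convex, and their worst-case value is given exactly by a modulus of the norm (Theorem \ref{ThmBall}).
\item[(ii)] For a positive combination of $p$-norms whose smallest exponent is $p$,
\[
\varrho_i(R)\ \ge\ \frac1C\,\min_{j\ne i}\ \min\Big\{r_{ij},\ d_{ij}\,\kappa_{ij}^{1/\min(p,2)}\Big(\frac{d_{ij}}{R}\Big)^{\gamma-1}\Big\},
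\qquad
\gamma=\begin{cases}1,&n=2,\\ \max(\frac p2,\frac2p),&n\ge3,\end{cases}
\]
for $R\ge2\max_jd_{ij}$. Two targets attain this bound, up to a constant, for all values of the parameters (Theorem \ref{ThmSharp}).
\item[(iii)] For these costs the untruncated cells are star-shaped with respect to a ball if $n=2$ or $p\le3$. In all other cases there is a cell that is star-shaped with respect to its target and to no other point (Theorem \ref{ThmWhole}).
\item[(iv)] For these costs and a bounded source density, the condition number $1/\kappa(w)$ of \cite{DO} is $O\big((\min_i\nu_i)^{-\max(p,2)/(n-1)}\big)$ at the solution, and the exponent is sharp (Theorem \ref{ThmCond}).
\end{itemize}

Section \ref{Theory} deals with general norms, Section \ref{pNorms} with combinations of $p$-norms, and Section \ref{Cond} with conditioning. The elementary estimates on $p$-norms that we need are proved in the Appendix.

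\section{Theoretical Results for General Norms}\label{Theory}

Nothing in this section or the next depends on the measures.

\begin{ass}[Cost and domain]\label{AssCost}
We have $n\ge2$ and $c(x,y)=\|x-y\|$ for a norm on $\R^n$. The targets $y_1,\dots,y_N$, $N\ge2$, are distinct. Whenever a domain $\Omega$ appears, it is compact and convex, it has diameter $D$ in this norm, and its interior contains the targets.
\end{ass}

We write $S$ for the unit sphere, $\|\cdot\|_*$ for the dual norm, and $B(y,R)$ for the open ball, with $B(y,\infty)=\R^n$. For $u\in S$ let
\[
J(u)=\{f\in\R^n:\ \|f\|_*=1=f\cdot u\}.
\]
This is the subdifferential of the norm at every positive multiple of $u$. Where the norm is differentiable we identify it with the gradient. The norm is \emph{strictly convex} if $S$ contains no segment. In that case $g\cdot u<1$ whenever $u,v\in S$ are distinct and $g\in J(v)$.

\begin{defn}[Cells and kernels]
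The Laguerre cells in $\R^n$ and in $\Omega$ are
\[
L_i=\{x\in\R^n:\ \|x-y_i\|-w_i\le\|x-y_j\|-w_j\ \text{ for all } j\},\qquad A_i=L_i\cap\Omega .
\]
The \emph{kernel} of a set $E$ is $\ker E=\{z\in E:\ [z,x]\subset E\text{ for all }x\in E\}$. We say that $E$ is star-shaped with respect to any point or ball in its kernel. For $0<R\le\infty$, the \emph{kernel radius} is
\[
\varrho_i(R)=\sup\big\{\varrho\ge0:\ B(y_i,\varrho)\subset\ker\big(L_i\cap B(y_i,R)\big)\big\}.
\]
\end{defn}

In this notation, \cite[Theorem 2.12]{DO} says that $y_i\in\ker L_i$ whenever $L_i\neq\emptyset$.

\begin{rem}
Among costs $h(x-y)$ with $h$ even and $h(x)>h(0)=0$ for $x\ne0$, only norms have this property. To see it, take targets $0$ and $y$, and weights that place a given $x$ in both cells. The property gives $h(sx)-h(sx-y)\le h(x)-h(x-y)$ for $0\le s\le1$. The choice $s=0$ is the triangle inequality. The choice $y=sx$ then shows that $h$ is additive along rays, and hence homogeneous, because $h\ge0$.
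\end{rem}

\subsection{Two Targets}\label{Two}
Each $L_i$ is an intersection of cells of two-target diagrams. A point in the kernels of several sets is in the kernel of their intersection. Hence lower bounds on $\varrho_i(R)$ need only be proved for two targets. For a feasible pair we normalize
\[
y_1=0,\quad y_2=y,\quad d=\|y\|,\quad t=w_1-w_2\in(-d,d),\quad \kappa=1-\frac{|t|}{d},\quad r=\frac{d+t}{2}.
\]
The first cell is then
\[
H=\{x:\ F(x)\le t\},\qquad F(x)=\|x\|-\|x-y\| .
\]
We call $x$ an \emph{interface point} if $F(x)=t$. Such a point differs from $0$ and $y$, and we always write
\[
x=au,\quad x-y=bv,\qquad a,b>0,\quad u,v\in S,\quad f\in J(u),\quad g\in J(v).
\]
Thus $a-b=t$, $a+b\ge d$, and
\begin{equation}\label{yid}
y=tu+b(u-v)=tv+a(u-v).
\end{equation}
The next lemma is a form of Maligranda's inequality \cite{Mal}.

\begin{lem}[The two directions are separated]\label{LemAngle}
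At an interface point, both $a\|u-v\|$ and $b\|u-v\|$ lie in $[\kappa d,2d]$.
\end{lem}
\begin{proof}
By \eqref{yid} and the triangle inequality, both lie in $[d-|t|,d+|t|]$.
\end{proof}

In particular $u\ne v$. For a strictly convex norm it follows that $f\ne g$, and we can define
\begin{equation}\label{sigma}
\sigma=\frac{(f-g)\cdot x}{\|f-g\|_*}=\frac{a\,(1-g\cdot u)}{\|f-g\|_*}>0 .
\end{equation}
For a differentiable norm, $\sigma$ is the distance from the target to the hyperplane tangent to the interface at $x$. The following is a version of the classical description of a kernel by tangent half-spaces.

\begin{lem}[Kernel test]\label{LemTest}
Let the norm be strictly convex, and let $0<R\le\infty$.
\begin{itemize}
\item[(a)] Let $0<\varrho\le\min(r,R)$. If $\sigma\ge\varrho$ at every interface point with $a<R$, for all choices of $f$ and $g$, then $\varrho_1(R)\ge\varrho$.
\item[(b)] We have $\varrho_1(R)\le r$. Also, $\varrho_1(R)\le\sigma$ at every interface point with $a<R$ for which the norm is differentiable at $u$ and $v$.
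\end{itemize}
\end{lem}
\begin{proof}
(a) Let $\|z\|<\varrho$ and $x'\in H\cap B(0,R)$, and put $\psi(s)=F(z+s(x'-z))$. Then $\psi(0)\le2\|z\|-d<t$ and $\psi(1)\le t$. Suppose that $\psi(s_0)>t$ for some $s_0\in(0,1)$, and let $s_1$ be the first point of $(s_0,1]$ where $\psi=t$. The left derivative satisfies $\psi'_-(s_1)\le0$. On the other hand, $x=z+s_1(x'-z)$ is an interface point with $a<R$. A one-sided derivative of a convex function is attained by a subgradient. So, for some $f\in J(u)$ and $g\in J(v)$,
\[
s_1\psi'_-(s_1)=(f-g)\cdot(x-z)\ge\|f-g\|_*\,(\sigma-\|z\|)>0 .
\]
This contradiction shows that $[z,x']\subset H\cap B(0,R)$.

(b) For $r<s\le d$ we have $F(sy/d)=2s-d>t$, which gives the first bound. For the second, if $[z,x]\subset H$, then differentiating $F$ at $x$ in the direction $z-x$ gives $(f-g)\cdot z\le(f-g)\cdot x$. If this holds for all $z\in B(0,\varrho)$, then $\varrho\le\sigma$.
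\end{proof}

\begin{exm}[Euclidean norm]
Here $f=u$, $g=v$, $1-u\cdot v=\frac12\|u-v\|^2$ and $d^2=t^2+ab\|u-v\|^2$. Hence $\sigma=\sqrt{r_{12}r_{21}\,a/b}$. As $a$ runs over $[r_{12},\infty)$, the ratio $a/b$ moves monotonically from $r_{12}/r_{21}$ towards $1$. Therefore $\varrho_1(\infty)=\min\{r_{12},\sqrt{r_{12}r_{21}}\}$.
\end{exm}

\subsection{Star-shapedness with respect to a ball: which norms?}
For a strictly convex norm and $0\le\eps<2$, define
\begin{equation}\label{theta}
\theta(\eps)=\inf\ \frac{1-J(v)\cdot u}{\|u-v\|\ \|J(u)-J(v)\|_*},
\end{equation}
where the infimum is over the points of differentiability $u,v\in S$ with $\|u-v\|>\eps$. Taking $v=-u$ shows that $\theta\le\frac12$.

\begin{thm}[The kernel contains a ball]\label{ThmBall}
\leavevmode
\begin{itemize}
\item[(1)] Let the norm be strictly convex. Then $\theta(\eps)>0$ for $\eps>0$. Let $\delta>0$ and $\delta/2<R\le\infty$. If $d_{ij}-|w_i-w_j|\ge\delta$ for all $j\ne i$, then
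\[
\varrho_i(R)\ \ge\ \delta\,\theta(\delta/R).
\]
For every such norm, $\delta$ and $R$, the right-hand side is the infimum of $\varrho_i(R)$ over these diagrams.
\item[(2)] A strictly convex norm has $\theta(0)=\frac12$ if and only if it comes from an inner product.
\item[(3)] If the norm is not strictly convex, then for every $R$ there are two targets for which, with $w=0$, we have $\varrho_1(R)=0$.
\end{itemize}
\end{thm}
\begin{proof}
(1) Let $\eps>0$. The triples $(u,v,g)$ with $u,v\in S$, $\|u-v\|\ge\eps$ and $g\in J(v)$ form a compact set on which $1-g\cdot u>0$. The denominator in \eqref{theta} is at most $4$, so $\theta(\eps)>0$.

Next we claim that, for $0\le\eps<2$ and all $u,v\in S$ with $\|u-v\|>\eps$,
\begin{equation}\label{thetaall}
\theta(\eps)\,\|u-v\|\,\|f-g\|_*\le1-g\cdot u\qquad\text{for all } f\in J(u),\ g\in J(v).
\end{equation}
The subdifferential of a finite convex function at a point is the closed convex hull of the limits of its gradients along sequences converging to that point \cite[Theorem 25.6]{Rock}. By homogeneity, these sequences may be taken on $S$. Inequality \eqref{thetaall} holds at points of differentiability, and it passes to such limits because $\|u-v\|>\eps$ is an open condition. For fixed $u,v$ it defines a closed convex set of pairs $(f,g)$. The claim follows.

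Now take two targets with $\kappa d\ge\delta$, and an interface point with $a<R$. Lemma \ref{LemAngle} gives $\|u-v\|\ge\delta/a>\delta/R$. By \eqref{thetaall},
\[
\sigma\ge\theta(\delta/R)\,a\|u-v\|\ge\delta\,\theta(\delta/R).
\]
Since $\delta\theta(\delta/R)\le\delta/2\le\min(r,R)$, Lemma \ref{LemTest}(a) gives the lower bound.

Conversely, let $u,v$ be admissible in \eqref{theta} for $\eps=\delta/R$. Put $a=\delta/\|u-v\|<R$, $y=a(u-v)$ and $t=0$. Then $d=\delta$, and $x=au$ is an interface point with $x-y=av$. By Lemma \ref{LemTest}(b), $\varrho_1(R)$ is at most $\delta$ times the quotient in \eqref{theta}.

(2) For an inner product the quotient in \eqref{theta} is identically $\frac12$. Conversely, let $\theta(0)=\frac12$. At points of differentiability, with $f=J(u)$ and $g=J(v)$,
\[
2(1-g\cdot u)\ge(f-g)\cdot(u-v)=(1-g\cdot u)+(1-f\cdot v).
\]
So $f\cdot v\ge g\cdot u$, with equality by symmetry. Thus $P=\nabla\big(\frac12\|\cdot\|^2\big)$ satisfies $P(x)\cdot x'=P(x')\cdot x$ wherever it is defined. Letting $x'$ run through a basis of such points, we see that $P$ agrees almost everywhere with a linear map. Hence $\|x\|^2=P(x)\cdot x$ is a quadratic form.

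(3) Take a two-dimensional subspace whose unit circle contains a segment. Choose coordinates in it so that a maximal such segment has endpoints $(\pm1,1)$. Then $\|(x_1,x_2)\|\ge x_2$, with equality exactly when $|x_1|\le x_2$. Let $y=(2,0)$ and $t=0$, so that $x=(2,2)\in H$. For $z=(\eps,0)$ with $\eps>0$, and for small $s>0$, the point $x_s=(1-s)x+sz$ satisfies
\[
\|x_s\|>2-2s=\|x_s-y\| .
\]
So $[z,x]\not\subset H$, however small $\eps$ is. A dilation of this picture places $x$ in $B(0,R)$.
\end{proof}

By a standard argument, a ball in the kernel makes the polar description of a cell Lipschitz. No differentiability of the norm or of $\partial\Omega$ is needed.

\begin{cor}[Lipschitz polar representation]\label{CorLip}
Let the norm be strictly convex and $w$ feasible. Then $\varrho=\min\{\varrho_i(2D),\dist(y_i,\partial\Omega)\}$ is positive, and $B(y_i,\varrho)\subset\ker A_i$. Moreover, $A_i=\{y_i+su:\ u\in S,\ 0\le s\le\ell(u)\}$ for a positive function $\ell$ with
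\[
\Big|\frac1{\ell(u)}-\frac1{\ell(v)}\Big|\le\frac{\|u-v\|}{\varrho},\qquad u,v\in S .
\]
\end{cor}
\begin{proof}
The first statement follows from Theorem \ref{ThmBall}, because $A_i$ is the intersection of $L_i\cap B(y_i,2D)$ with the convex set $\Omega$. Put $y_i=0$ and $\phi(x)=\inf\{\lambda>0:\ x\in\lambda A_i\}$, so that $\ell=1/\phi$ on $S$. Let $x\in\lambda A_i$ and $\lambda'>\|\xi\|/\varrho$. Then $(x+\xi)/(\lambda+\lambda')$ lies on the segment from $x/\lambda\in A_i$ to $\xi/\lambda'\in\ker A_i$. Hence $\phi(x+\xi)\le\phi(x)+\|\xi\|/\varrho$.
\end{proof}

\section{Combinations of $p$-Norms}\label{pNorms}

From now on we work with the costs for which the algorithms of \cite{DO} were designed.

\begin{Rest}\label{RestCost}
The norm is a finite sum $\|x\|=\sum_l\alpha_l\|x\|_{p_l}$, with $\alpha_l>0$ and $1<p_l<\infty$. We set
\[
p=\min_lp_l,\qquad m=\min(p,2),\qquad M=\max(p,2),\qquad
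\gamma=\begin{cases}1,&n=2,\\ M/m,&n\ge3.\end{cases}
\]
\end{Rest}

Such a norm is strictly convex, of class $C^1$ off the origin, and invariant under signed permutations of the standard basis $\e_1,\dots,\e_n$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $n$ and on the norm. Let
\[
G(x)=\tfrac1p\|x\|^p,\qquad \Delta(x,z)=G(x)-G(z)-\nabla G(z)\cdot(x-z)\ge0 .
\]
For $u,v\in S$, $f=J(u)$ and $g=J(v)$, we have
\begin{equation}\label{Did}
\Delta(u,v)=1-g\cdot u=(f-g)\cdot u,\qquad \Delta(u,v)+\Delta(v,u)=(f-g)\cdot(u-v).
\end{equation}
Finally, let $\omega_k(x,z)=(|x_k|+|z_k|)^{p-2}$, with $\omega_k(x,z)=0$ if $x_k=z_k=0$.

The next two lemmas are proved in the Appendix. For a single $p$-norm, estimates such as (E1)--(E5) are classical; compare \cite{XR}.

\begin{lem}\label{LemEst}
For $x,z,\xi\in\R^n$, $\lambda>0$, $u,v\in S$, $f=J(u)$ and $g=J(v)$:
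\begin{itemize}
\item[(E1)] $\Delta(x,z)\asymp\sum_k\omega_k(x,z)(x_k-z_k)^2\asymp\Delta(z,x)$;
\item[(E2)] $\Delta(z+\lambda\xi,z)\lesssim(\lambda+\lambda^M)\,\Delta(z-\xi,z)$;
\item[(E3)] $\|\xi\|^M\lesssim\Delta(u+\xi,u)\lesssim\|\xi\|^m$ if $\|\xi\|\le4$;
\item[(E4)] $|f_k|\lesssim|u_k|^{p-1}$, and $\|f-g\|_*\lesssim\sum_k\omega_k(u,v)|u_k-v_k|$;
\item[(E5)] $\|f-g\|_*\lesssim\Delta(u,v)^{1-1/m}$;
\item[(E6)] $\|u-v\|\,\|f-g\|_*\lesssim\Delta(u,v)$ if $n=2$.
\end{itemize}
\end{lem}

\begin{lem}[Worst directions]\label{LemPath}
There are $u\in S$ and a continuous path on $S$ from $u$ to $-u$ such that every point $v\ne u$ of the path satisfies
\[
\frac{\Delta(u,v)}{\|J(u)-J(v)\|_*}\lesssim\|u-v\|^{M/m}\quad\text{if }n\ge3,\qquad\qquad
\|u-v\|^m\lesssim\Delta(u,v)\quad\text{if }n=2 .
\]
\end{lem}

\subsection{The Sharp Radius on Bounded Sets}
Lemma \ref{LemAngle} loses information when $\kappa$ is small. We replace it by the following estimates.

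\begin{lem}\label{LemKappa}
At an interface point put $\beta=\min(a,b)/d$, $\tau=\|u-v\|$ and $\Delta=\Delta(u,v)$. Then
\[
{\rm(a)}\ \kappa\lesssim(\beta+\beta^M)\Delta,\quad\
{\rm(b)}\ \kappa\lesssim(1+\beta)^m\tau^m,\quad\
{\rm(c)}\ \kappa\gtrsim(\beta\tau)^M,\quad\
{\rm(d)}\ \kappa\gtrsim\min(1,\beta)\,\Delta .
\]
\end{lem}
\begin{proof}
If $\kappa\ge\frac12$, then $\frac12\le\beta\tau\le2$ by Lemma \ref{LemAngle}. This gives (b) and (c), and also (a), since $\tau^M\lesssim\Delta$ by (E3). Item (d) holds because $\Delta\le2$.

Let $\kappa<\frac12$, so that $|t|>d/2$. Exchanging the two targets exchanges $u$ and $v$, and by (E1) this affects the claims only through the constants. So we may assume $t>0$. Put $\lambda=b/t\in[\beta,2\beta]$; then $\lambda\tau\le4$. By \eqref{yid}, $y/t=u+\lambda(u-v)$, and this vector has norm $1/(1-\kappa)$. Therefore
\[
\kappa\asymp\frac{(1-\kappa)^{-p}-1}{p}=G(y/t)-G(u)=\Delta\big(u+\lambda(u-v),u\big)+\lambda\,\Delta(v,u).
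\]
Both terms on the right are nonnegative, and $\Delta(v,u)\asymp\Delta$. Now (a) follows from (E2), and (b) from the upper bound in (E3) applied to both terms. The lower bound in (E3), applied to the first term, gives (c). The second term gives (d).
\end{proof}

\begin{thm}[Sharp order of the kernel radius]\label{ThmSharp}
Let the cost satisfy Restriction \ref{RestCost}. With the notation \eqref{params}, put
\[
\Psi_{ij}(R)=\min\Big\{r_{ij},\ d_{ij}\,\kappa_{ij}^{1/m}\,(d_{ij}/R)^{\gamma-1}\Big\}.
\]
There is a constant $C\ge1$, depending only on $n$ and on the norm, with these properties.
\begin{itemize}
\item[(1)] If $w$ is feasible and $2\max_jd_{ij}\le R<\infty$, then $\varrho_i(R)\ge C^{-1}\min_{j\ne i}\Psi_{ij}(R)$.
\item[(2)] Whenever $|t|<d$ and $2d\le R<\infty$, there are two targets with $d_{12}=d$ such that, for $w_1-w_2=t$, we have $\varrho_1(R)\le C\,\Psi_{12}(R)$.
\end{itemize}
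If $n=2$ or $p=2$, then $\Psi_{ij}$ does not depend on $R$, and both statements hold also for $R=\infty$.
\end{thm}
\begin{proof}
(1) By Lemma \ref{LemTest}(a), it is enough to show that $\sigma\gtrsim\Psi_{12}(R)$ at each interface point with $a<R$. Recall that $\sigma=a\Delta/\|f-g\|_*$.

\emph{Case 1: $a<d/2$.} Since $a+b\ge d$, we have $b>a$. So $t<0$, $r=\kappa d/2$ and $\beta=a/d<1$. Lemma \ref{LemKappa}(a) gives $\sigma\ge a\Delta/2\gtrsim\kappa d=2r$.

\emph{Case 2: $d/2\le a<R$.} Here $1+\beta\le3a/d$. If $n\ge3$, then (E5) and Lemma \ref{LemKappa}(a) give
\[
\sigma\gtrsim a\,\Delta^{1/m}\gtrsim a\,\kappa^{1/m}(d/a)^{M/m}\ge d\,\kappa^{1/m}(d/R)^{\gamma-1}.
\]
If $n=2$, then (E6) and Lemma \ref{LemKappa}(b) give $\sigma\gtrsim a\tau\gtrsim d\,\kappa^{1/m}$.

(2) Put $a=3d/2$ if $\gamma=1$, and $a=3R/4$ otherwise, and let $b=a-t$. Then $3d/2\le a<R$ and $b\ge a/3$, so $\beta\ge a/(3d)\ge\frac12$. As $v$ follows the path of Lemma \ref{LemPath}, the number $\|au-bv\|$ varies continuously from $|t|<d$ to $a+b>d$. Choose $v$ where it equals $d$, and set $y=au-bv$. Then $x=au$ is an interface point with $x-y=bv$.

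If $n\ge3$, Lemmas \ref{LemPath} and \ref{LemKappa}(c) give
\[
\sigma\lesssim a\,\tau^{M/m}\lesssim a\,\kappa^{1/m}\beta^{-\gamma}\lesssim d\,\kappa^{1/m}(d/a)^{\gamma-1}\asymp d\,\kappa^{1/m}(d/R)^{\gamma-1}.
\]
If $n=2$, then \eqref{Did} and Lemmas \ref{LemPath} and \ref{LemKappa}(d) give $\sigma\le a\tau\lesssim d\,\Delta^{1/m}\lesssim d\,\kappa^{1/m}$. In both cases $\varrho_1(R)\le\min(r,\sigma)$ by Lemma \ref{LemTest}(b).

When $\gamma=1$, neither part of the proof uses that $R$ is finite.
\end{proof}

\subsection{The Whole Space: a threshold at $p=3$}
If $n\ge3$ and $p\ne2$, Theorem \ref{ThmSharp}(2) rules out any positive lower bound for $\varrho_1(\infty)$ in terms of $d$ and $t$ alone. However, the targets in that construction move with $R$. It remains to decide what happens for a fixed diagram.

\begin{thm}[Kernels of untruncated cells]\label{ThmWhole}
Let the cost satisfy Restriction \ref{RestCost}.
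\begin{itemize}
\item[(1)] If $n=2$ or $p\le3$, then for all targets and all feasible weights, every $L_i$ is star-shaped with respect to a ball centered at $y_i$.
\item[(2)] If $n\ge3$ and $p>3$, there are two targets and feasible weights for which $\ker L_1$ lies in a hyperplane. There are also $n+1$ targets and feasible weights for which $\ker L_1=\{y_1\}$.
\end{itemize}
\end{thm}

\begin{proof}[Proof of (1)]
The case $n=2$ is contained in Theorem \ref{ThmSharp}, so let $p\le3$. By Lemma \ref{LemTest}(a), it suffices to show that $\inf\sigma>0$ for fixed $y$ and $t$. Suppose instead that $\sigma\to0$ along a sequence of interface points. The interface is closed, and $\sigma$ is positive and continuous on it, so $a\to\infty$. By \eqref{yid}, after passing to a subsequence,
\[
u,v\to\bar u\in S,\qquad \zeta:=a(u-v)=y-tv\ \longrightarrow\ \bar\zeta:=y-t\bar u .
\]
Since $|t|<d$, the set $I=\{j:\ \bar\zeta_j\ne0\}$ is not empty. Write $\omega_k=\omega_k(u,v)$. By (E1) and (E4),
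\[
\sigma\gtrsim\frac{\Sigma}{\sum_k\omega_k|\zeta_k|},\qquad\text{where }\ \Sigma=\sum_k\omega_k\zeta_k^2 .
\]
We will reach a contradiction by proving that, along the sequence,
\begin{equation}\label{goal}
\omega_k|\zeta_k|=O(\Sigma)\qquad\text{for every }k .
\end{equation}
This is clear for $k\in I$. Fix $k\notin I$. Then
\begin{equation}\label{offI}
\zeta_k=t(\bar u_k-v_k),\qquad u_k-\bar u_k=(1-t/a)(v_k-\bar u_k),
\end{equation}
and we may assume $t\neq0$.

\emph{Case 1: $p\le2$, or $\bar u_j\ne0$ for some $j\in I$.} Then some $\omega_j$ with $j\in I$ stays away from zero, and so does $\Sigma$. If $\bar u_k\ne0$, then $\omega_k|\zeta_k|$ is bounded. If $\bar u_k=0$, it is at most $|t|(|u_k|+|v_k|)^{p-1}$ by \eqref{offI}, and is again bounded. So \eqref{goal} holds.

\emph{Case 2: $2<p\le3$, and $\bar u_j=0$ for all $j\in I$.} Let $\eps=\max_{j\in I}(|u_j|+|v_j|)$. Then $\eps\to0$ and $\eps^{p-2}=O(\Sigma)$. From \eqref{yid} we get $g\cdot y\le t\le f\cdot y$. Substituting $y=t\bar u+\bar\zeta$ gives
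\[
t\,\Delta(\bar u,u)\le f\cdot\bar\zeta\quad\text{if }t>0,\qquad\qquad
|t|\,\Delta(\bar u,v)\le-g\cdot\bar\zeta\quad\text{if }t<0 .
\]
The vector $\bar\zeta$ is supported on $I$, so both right-hand sides are $O(\eps^{p-1})$ by (E4). Thus $\Delta(\bar u,z)=O(\eps^{p-1})$, where $z=u$ if $t>0$ and $z=v$ if $t<0$. For either choice, \eqref{offI} shows that
\[
|\zeta_k|=O(|z_k-\bar u_k|),\qquad |u_k|+|v_k|=O(|\bar u_k|+|z_k|).
\]
Since $p>2$, (E1) now gives $\omega_k\zeta_k^2=O(\Delta(\bar u,z))=O(\eps^{p-1})$. Also $\omega_k=O(1)$. Hence
\[
\omega_k|\zeta_k|=O\big(\eps^{(p-1)/2}\big)=O(\eps^{p-2}),
\]
where the last step uses $p\le3$. This proves \eqref{goal}.
\end{proof}

\begin{proof}[Proof of (2)]
We build a second cell containing a blade whose thickness tends to zero at infinity. Only the points of its midplane can see both of its faces.

Let $\bar u\in S$ be the positive multiple of $\e_1+\e_2$, and let $\xi=\e_1-\e_2$. Take $t=1$ and $y=\bar u+\eta\e_3$ with $\eta>0$. Then $d>1$, so the weights are feasible. Fix $Y\in\R$ and $Z\in\operatorname{span}(\e_3,\dots,\e_n)$. As $X\to+\infty$,
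\[
\|X\bar u+Y\xi+Z\|=X+c_1\frac{Y^2}{X}+O\Big(\frac{Y^4}{X^3}\Big)+c_2\frac{\|Z\|_p^p}{X^{p-1}}+o(X^{1-p}),
\]
where $c_1,c_2>0$ depend only on the norm. Indeed, $s\mapsto\|\bar u+s\xi\|$ is even and smooth near $0$, with positive second derivative there, which accounts for the first three terms. The others come from expanding
\[
\|X\bar u+Y\xi+Z\|_q=\big(\|X\bar u+Y\xi\|_q^q+\|Z\|_q^q\big)^{1/q}
\]
for each $q=p_l$; the smallest exponent gives the leading correction. Subtracting $y$ replaces $(X,Z)$ by $(X-1,Z-\eta\e_3)$. Since $p>3$, we obtain
\begin{equation}\label{blade}
F(X\bar u+Y\xi+Z)-1=
\begin{cases}
-c_1Y^2X^{-2}+o(X^{-2}),&Y\ne0,\\[2pt]
c_2\big(\|Z\|_p^p-\|Z-\eta\e_3\|_p^p\big)X^{1-p}+o(X^{1-p}),&Y=0 .
\end{cases}
\end{equation}

Let $\Pi=\{z:\ z_1=z_2\}$, and take $z=X_0\bar u+Y_0\xi+Z_0\notin\Pi$, so that $Y_0\ne0$. Fix $\lambda\in(0,1)$ so small that $Z=(1-\lambda)\eta\e_3+\lambda Z_0$ satisfies $\|Z\|_p>\|Z-\eta\e_3\|_p$. Set
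\[
x(X)=X\bar u-\frac{\lambda}{1-\lambda}\,Y_0\,\xi+\eta\e_3 .
\]
The two lines of \eqref{blade} show, respectively, that
\begin{equation}\label{hidden}
x(X)\in H\quad\text{and}\quad(1-\lambda)x(X)+\lambda z\notin H\qquad\text{for all large }X .
\end{equation}
Hence $\ker H\subset\Pi$, which is the first claim.

For the second claim, choose signed permutations $T_2,\dots,T_{n+1}$ that fix $\e_1$, with $T_j\e_2=\e_j$ for $j\le n$ and $T_{n+1}\e_2=-\e_2$. The hyperplanes $T_j\Pi$ are $\{z_1=z_j\}$, $2\le j\le n$, and $\{z_1=-z_2\}$. They meet only at $0$. Take
\[
y_1=0,\quad w_1=1,\qquad y_j=T_jy,\quad w_j=0\quad(2\le j\le n+1),
\]
so that $L_1=\bigcap_jT_jH$. The unit vectors $T_j\bar u$ are distinct. Hence, for small $\eta$, the targets are distinct, the weights are feasible, and by strict convexity
\begin{equation}\label{apart}
J(T_j\bar u)\cdot y_k<1\qquad\text{for all }j\ne k\text{ in }\{2,\dots,n+1\}.
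\end{equation}
Let $z\ne0$, and choose $j$ with $T_j^{-1}z\notin\Pi$. Applying \eqref{hidden} to $T_j^{-1}z$, we find points $x\in T_jH$ with $[z,x]\not\subset T_jH$ and with $x/\|x\|$ arbitrarily close to $T_j\bar u$. By convexity, $\|x\|-\|x-y_k\|\le J(x/\|x\|)\cdot y_k$. By \eqref{apart} and the continuity of $J$, we can therefore take $x\in T_kH$ for all $k\ne j$ as well. Then $x\in L_1$ and $[z,x]\not\subset L_1$, so $z\notin\ker L_1$. Finally, $0\in\ker L_1$, since it lies in the kernel of every large truncation by Theorem \ref{ThmBall}.
\end{proof}

\begin{exm}
Three of the costs tested in the plane in \cite[Example 5.3]{DO} behave differently in $\R^3$. For $\frac12(\|\cdot\|_2+\|\cdot\|_4)$, the kernel radius has a lower bound independent of $R$, of the same order as in the Euclidean case. For $\|\cdot\|_3+\|\cdot\|_5+\|\cdot\|_7$, the kernel of every feasible cell contains a ball, but the radius is not controlled by the distances and the weights. For $\|\cdot\|_4$, the kernel can be a single point.
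\end{exm}

\section{Conditioning of the OT Problem}\label{Cond}

The bounds above involve the weights, which are the unknowns of the transport problem. Dieci and Omarov proposed $1/\kappa(w)$ as a condition number and monitored it numerically \cite[Section 4.2.1]{DO}. We now bound it in terms of the data. Here $\Leb$ is Lebesgue measure.

\begin{thm}[A priori feasibility]\label{ThmCond}
Let the cost satisfy Restriction \ref{RestCost}, and let $\mu\le\Lambda\Leb$ be a probability measure on $\Omega$. If $\mu(A_i)\ge\nu_*>0$ for all $i$, then $w$ is feasible, and
\[
\kappa(w)\ \gtrsim\ K:=\Big(\frac{\nu_*}{\Lambda D^n}\Big)^{M/(n-1)},
\]
whatever the number and the position of the targets. For each such cost, the exponent $M/(n-1)$ cannot be lowered.
\end{thm}
\begin{proof}
Take a pair with $w_i\ge w_j$. Put $y_i=0$ and $y_j=y=d\bar u$ with $\bar u\in S$. Then $w_i-w_j=(1-\kappa)d$, where $\kappa=\kappa_{ij}\le1$ is not yet known to be positive. If $x=au\in A_j$ with $0<a\le D$ and $u\in S$, then by convexity
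\[
(1-\kappa)d\le\|x\|-\|x-y\|\le J(u)\cdot y=d\,\big(1-\Delta(\bar u,u)\big).
\]
So $\Delta(\bar u,u)\le\kappa$. If $\kappa\le0$, then $A_j$ lies on a line, contrary to $\mu(A_j)>0$. Hence $\kappa>0$, and $\|u-\bar u\|\lesssim\kappa^{1/M}$ by (E3). Thus every point of $A_j$ is at distance $\lesssim D\kappa^{1/M}$ from the segment $[0,D\bar u]$, and
\[
\nu_*\le\Lambda\,\Leb(A_j)\lesssim\Lambda D^n\kappa^{(n-1)/M}.
\]

For sharpness, let $\bar u\in S$ be a multiple of $\e_1$ if $p\ge2$, and of $\e_1+\dots+\e_n$ if $p<2$. Let $J(\bar u)\cdot\xi=0$ and $\|\xi\|\le1$. By (E1), $G(\bar u+\xi)-G(\bar u)\lesssim\|\xi\|^M$, so $\|\bar u+\xi\|\le1+C\|\xi\|^M$ for a constant $C\ge1$. Let $\mu$ be uniform on the closure of $B(0,4)$, and take $y_1=0$, $y_2=\bar u$ and $w_1-w_2=1-\kappa$, with $0<\kappa<1$. For $x=s\bar u+\xi$ with $2\le s\le3$,
\[
\|x\|\ge s,\qquad \|x-\bar u\|\le s-1+C\|\xi\|^M .
\]
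So $x\in A_2$ as soon as $C\|\xi\|^M\le\kappa$, and $\mu(A_2)\gtrsim\kappa^{(n-1)/M}$. Also $B(0,\frac12)\subset A_1$. Together with the first part, this shows that $\nu_*=\min_i\mu(A_i)$ satisfies $\kappa\asymp\nu_*^{M/(n-1)}$ as $\kappa\to0$.
\end{proof}

\begin{cor}
Under the hypotheses of Theorem \ref{ThmCond}, and with $d_*=\min_{i\ne j}d_{ij}$, every cell satisfies
\[
\varrho_i(2D)\ \gtrsim\ d_*\min\big\{K,\ K^{1/m}(d_*/D)^{\gamma-1}\big\}.
\]
In particular this holds for the optimal partition, with $\nu_*=\min_i\nu_i$.
\end{cor}
\begin{proof}
Combine Theorems \ref{ThmSharp}(1) and \ref{ThmCond} with the inequality $r_{ij}\ge\kappa_{ij}d_{ij}/2$.
\end{proof}

\begin{rem}
For $n=p=2$, Theorem \ref{ThmCond} reads $\kappa\gtrsim\nu_*^2/(\Lambda D^2)^2$. This is the rate seen in \cite[Example 5.4]{DO}. For $\nu_*=2^{-8},2^{-9},2^{-10}$, the values of $\kappa$ reported there are $4.2294\cdot10^{-4}$, $1.0587\cdot10^{-4}$ and $2.6475\cdot10^{-5}$, so halving the mass divides $\kappa$ by almost exactly four.
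\end{rem}

\section{Conclusions}

For feasible weights, the star-shapedness theorem of \cite{DO} strengthens from a point to a ball on bounded sets precisely for strictly convex norms. For combinations of $p$-norms, the worst-case radius is now known up to a constant factor, and its order depends on the norm only through the smallest exponent. In the whole space the strengthening holds precisely when $n=2$ or $p\le3$. Otherwise a single point is all that can be asserted. These results bear on polar-coordinate algorithms in three dimensions: for $p\ne2$, the size of the domain relative to the distance between targets enters the worst-case radius, which does not happen in the plane. We have not tried to optimize the constants in Sections \ref{pNorms} and \ref{Cond}.

\begin{thebibliography}{99}

\bibitem{AGMS} A.~Acharya, A.~H. Gezalyan, D.~M. Mount and D.~Sivakumar, \emph{On Voronoi diagrams in the Funk conical geometry}, arXiv:2602.18980, 2026.

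\bibitem{DO} L.~Dieci and D.~Omarov, \emph{Solving semi-discrete optimal transport problems: star shapedeness and Newton's method}, arXiv:2310.07489, 2023.

\bibitem{DW} L.~Dieci and J.~D. Walsh III, \emph{The boundary method for semi-discrete optimal transport partitions and Wasserstein distance computation}, J. Comput. Appl. Math. 353 (2019), 318--344.

\bibitem{Eppstein} D.~Eppstein, \emph{Non-Euclidean Erd\H{o}s--Anning theorems}, arXiv:2401.06328, 2024.

\bibitem{Gao} F.~Gao, \emph{Non-zero boundaries of Leibniz half-spaces}, Proc. Amer. Math. Soc. 133 (2005), 1757--1762.

\bibitem{GKPR} D.~Gei\ss, R.~Klein, R.~Penninger and G.~Rote, \emph{Optimally solving a transportation problem using Voronoi diagrams}, Comput. Geom. 46 (2013), 1009--1016.

\bibitem{HS} V.~Hartmann and D.~Schuhmacher, \emph{Semi-discrete optimal transport: a solution procedure for the unsquared Euclidean distance case}, Math. Methods Oper. Res. 92 (2020), 133--163.

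\bibitem{KMT} J.~Kitagawa, Q.~M\'erigot and B.~Thibert, \emph{Convergence of a Newton algorithm for semi-discrete optimal transport}, J. Eur. Math. Soc. 21 (2019), 2603--2651.

\bibitem{Mal} L.~Maligranda, \emph{Simple norm inequalities}, Amer. Math. Monthly 113 (2006), 256--260.

\bibitem{Reem} D.~Reem, \emph{The geometric stability of Voronoi diagrams with respect to small changes of the sites}, arXiv:1103.4125, 2011.

\bibitem{Rock} R.~T. Rockafellar, \emph{Convex Analysis}, Princeton University Press, 1970.

\bibitem{Sharir} M.~Sharir, \emph{Intersection and closest-pair problems for a set of planar discs}, SIAM J. Comput. 14 (1985), 448--468.

\bibitem{ST} A.~Shelley and D.~Tartakovsky, \emph{Union of translates of a convex body}, arXiv:2610.25841, 2026.

\bibitem{XR} Z.-B. Xu and G.~F. Roach, \emph{Characteristic inequalities of uniformly convex and uniformly smooth Banach spaces}, J. Math. Anal. Appl. 157 (1991), 189--210.

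\end{thebibliography}

\section*{Appendix}

Write $\mathcal N(x)=\|x\|$. For $x\ne0$,
\begin{equation}\label{grad}
\partial_k\mathcal N(x)=\sum_l\alpha_l\,\|x\|_{p_l}^{1-p_l}\,|x_k|^{p_l-1}\sgn x_k .
\end{equation}
In particular $|\partial_k\mathcal N(x)|\lesssim|x_k|^{p-1}$ on $S$, which is the first half of (E4). We also need the following fact, valid for every norm:
\begin{equation}\label{line}
\dist(v,\R u)\ge\tfrac12\|u-v\|\qquad\text{if }u,v\in S\text{ and }\|u-v\|\le1 .
\end{equation}
Indeed, for $\lambda\ge0$ we have $\|v-u\|\le\|v-\lambda u\|+|1-\lambda|\le2\|v-\lambda u\|$. For $\lambda<0$, apply this to $-u$ and use $\|v+u\|\ge1\ge\|v-u\|$.

\begin{proof}[Proof of Lemma \ref{LemEst}]
(E1) Let $x\in S$ have no zero coordinate, and put $Q_q(\xi)=\sum_k|x_k|^{q-2}\xi_k^2$. Differentiating twice, we find that the Hessian form of $\|\cdot\|_q$ at $x$ is
\[
(q-1)\|x\|_q^{1-q}\bigg(Q_q(\xi)-\frac{\big(\sum_k|x_k|^{q-2}x_k\xi_k\big)^2}{\|x\|_q^q}\bigg)
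=(q-1)\|x\|_q^{1-q}\min_{\lambda\in\R}Q_q(\xi-\lambda x).
\]
Write $\xi=\xi'+\lambda x$, where $\lambda$ is the minimizer for $q=p$. Then $Q_p(\xi)=Q_p(\xi')+\lambda^2\|x\|_p^p$. Since $Q_q\lesssim Q_p$ for $q\ge p$, summing over $q=p_l$ gives $\nabla^2\mathcal N(x)[\xi,\xi]\asymp Q_p(\xi')$. Hence
\[
\nabla^2G(x)[\xi,\xi]=\nabla^2\mathcal N(x)[\xi,\xi]+(p-1)\big(\nabla\mathcal N(x)\cdot\xi\big)^2
\asymp Q_p(\xi')+\big(\lambda+\nabla\mathcal N(x)\cdot\xi'\big)^2 .
\]
By \eqref{grad} and the Cauchy--Schwarz inequality, $(\nabla\mathcal N(x)\cdot\xi')^2\lesssim Q_p(\xi')$. So the last expression is comparable to $Q_p(\xi')+\lambda^2$, and
\[
\nabla^2G(x)[\xi,\xi]\asymp\sum_k|x_k|^{p-2}\xi_k^2 .
\]
Both sides are homogeneous of degree $p-2$ in $x$, so this holds at every $x$ with no zero coordinate.

Now let $z$ have no zero coordinate, let $x$ be arbitrary, and put $\xi=x-z$. Along $[z,x]$ the function $G$ is convex and $C^1$, and it is smooth except at finitely many points. Taylor's formula therefore gives
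\[
\Delta(x,z)\asymp\sum_k\xi_k^2\int_0^1(1-s)\,|z_k+s\xi_k|^{p-2}\,ds .
\]
As a function of $(x_k,z_k)\neq(0,0)$, the integral is positive, homogeneous of degree $p-2$, and continuous (recall that $p-2>-1$). So it is comparable to $\omega_k(x,z)$. This proves the first comparison in (E1) for such $z$, and it extends to all $z$ by continuity. The second follows from the symmetry of the sum.

(E2), (E3) Since $|z_k|+|z_k\pm\xi_k|\asymp|z_k|+|\xi_k|$, (E1) gives
\[
\Delta(z\pm\xi,z)\asymp\sum_k(|z_k|+|\xi_k|)^{p-2}\xi_k^2 .
\]
Replacing $\xi$ by $\lambda\xi$ multiplies each term by a factor between $\lambda^2$ and $\lambda^p$, hence by at most $\lambda+\lambda^M$. This is (E2). For bounded $z$ and $\xi$, each term lies between constant multiples of $|\xi_k|^M$ and $|\xi_k|^m$. This is (E3).

(E4) For $q\ge p$ and $u,v\in S$, the usual estimates for power functions give
\[
\big||u_k|^{q-1}\sgn u_k-|v_k|^{q-1}\sgn v_k\big|+\big||u_k|^q-|v_k|^q\big|
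\lesssim(|u_k|+|v_k|)^{q-2}|u_k-v_k|\lesssim\omega_k(u,v)\,|u_k-v_k| .
\]
On $S$, the coefficient $\|x\|_q^{1-q}$ in \eqref{grad} is a bounded Lipschitz function of $\sum_k|x_k|^q$. The second half of (E4) follows.

(E5) We may assume $u\ne v$. For every $\xi$,
\[
0\le\Delta(u+\xi,v)=\Delta(u,v)+(f-g)\cdot\xi+\Delta(u+\xi,u).
\]
Choose $\xi$ with $\|\xi\|=\Delta(u,v)^{1/m}\le2$ and $(f-g)\cdot\xi=-\|f-g\|_*\|\xi\|$. Then (E3) gives $\|f-g\|_*\,\Delta(u,v)^{1/m}\lesssim\Delta(u,v)$.

(E6) Let $\tau=\|u-v\|>0$. If $\tau\ge1$, then $\Delta(u,v)\gtrsim1$ by (E3), and we are done. If $\tau<1$, then $u$ and $u-v$ form a basis of $\R^2$. Write any $\xi\in S$ as $\lambda_1u+\lambda_2(u-v)$. By \eqref{line}, $|\lambda_2|\le2/\tau$, and hence $|\lambda_1|\le3$. By \eqref{Did} and (E1),
\[
|(f-g)\cdot\xi|\le3\Delta(u,v)+\frac2\tau\big(\Delta(u,v)+\Delta(v,u)\big)\lesssim\frac{\Delta(u,v)}{\tau}. \qedhere
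\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{LemPath}]
Let $n\ge3$. For $0\le s\le1$ put
\[
\tilde u=\e_1+\e_2,\qquad \tilde v=\tilde u+s^{1/2}(\e_1-\e_2)+s^{1/p}\e_3,\qquad
u=\frac{\tilde u}{\|\tilde u\|},\qquad v=\frac{\tilde v}{\|\tilde v\|}.
\]
By \eqref{grad}, $f=J(u)$ is a multiple of $\e_1+\e_2$, so $f\cdot\tilde v=\|\tilde u\|$. By (E1), $G(\tilde v)-G(\tilde u)=\Delta(\tilde v,\tilde u)\asymp s$. Therefore
\[
\Delta(u,v)\asymp\Delta(v,u)=1-\|\tilde u\|/\|\tilde v\|\asymp s .
\]
Let $g=J(v)$. In \eqref{grad}, all the terms contributing to $g_1-g_2$ or to $g_3$ are nonnegative. Keeping only one with $p_l=p$, we obtain
\[
\|f-g\|_*\gtrsim|g_1-g_2|+|g_3|\gtrsim s^{1/2}+s^{1-1/p}\ge s^{1-1/m}.
\]
Likewise $\|u-v\|\gtrsim|v_1-v_2|+|v_3|\gtrsim s^{1/2}+s^{1/p}\ge s^{1/M}$. Hence, for $0<s\le1$,
\[
\frac{\Delta(u,v)}{\|f-g\|_*}\lesssim s^{1/m}\lesssim\|u-v\|^{M/m}.
\]
From the point reached at $s=1$, continue to $-u$ along any fixed path in $S\setminus\{u\}$. On this part $\|u-v\|$ stays away from zero, and the quotient is at most $1$ by \eqref{Did}.

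Let $n=2$, and use either half of $S$ as the path. If $p\ge2$, take $u$ proportional to $\e_1+\e_2$. Then $\omega_k(u,v)\gtrsim1$, so $\Delta(u,v)\gtrsim\|u-v\|^2$ by (E1). If $p<2$, take $u$ proportional to $\e_1$. For $\|u-v\|\le1$, (E1) and \eqref{line} give $\Delta(u,v)\gtrsim|v_2|^p\gtrsim\|u-v\|^p$. For $\|u-v\|\ge1$, (E3) gives $\Delta(u,v)\gtrsim1$.
\end{proof}

\end{document}
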